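# Latent cardinality via consistency tests: tight bounds on the number of states of a hidden common cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a latent variable needs if a causal structure is to generate every distribution that it can generate with unrestricted latent variables. The standard upper bound comes from Carathéodory's theorem and is far above what parameter counting suggests. With $k$-valued observed variables, the two have orders $k^3$ and $k$ in the triangle network. For every network of independent latent sources, with private or shared inputs, and for every latent variable in it, we show that the answer is $(1-o(1))k^e$. The exponent $e$ is given by a graphical rule. When latent variables have two children each, the Carathéodory bound is attained, leading constant included, unless the parents of one child are all parents of the other. We also show that the confounder of the instrumental variable model needs $\Theta(k^3)$ states, and we obtain the exponent for every causal diagram when the data come from single-world experiments.

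## 1 Introduction

A hidden common cause, unlike an observed one, comes with no information about the number of values it takes. Yet many methods for testing a causal hypothesis, or for bounding a causal effect, must fix this number before they can begin [1, 2, 3]. If it is too small, they may reject a correct hypothesis or report bounds that are too narrow. If it is large, they become very expensive. It is therefore important to know the smallest number that is always safe.

We describe causal hypotheses by directed acyclic graphs, called *diagrams*, whose observed variables each take $k$ values [4]. We use the canonical form of Ref. [5]: latent variables have no parents, each has at least two children, and the children of one are never all children of another. Every observed variable may also use private randomness. The *district* of a latent variable $\lambda$ is the set $D$ of observed variables linked to it by a chain of shared latent parents. We write $W$ for the observed parents of $D$ that lie outside $D$.

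Rosset, Gisin and Wolfe proved that finitely many latent states always suffice [6]. Their argument, in the form given for general diagrams in Ref. [2], shows that $k^{|D|+|W|}$ states are enough for $\lambda$. This bound only adjusts the distribution of $\lambda$. It takes no advantage of the freedom to adjust the mechanisms, where almost all the parameters lie. Moreover, it grows with the entire district even when $\lambda$ has just two children. To our knowledge, its tightness has remained open even for the triangle and instrumental structures (see Sec. 6.3).

Here we settle the question for large $k$ whenever the district has no internal directed edges. This covers all the networks of Ref. [6]. We first show that the bound can be confined to any part of the district that we call an *enclosure*. We then construct distributions for which the smallest enclosure gives the right answer. In these distributions, the observed variables occasionally report on their latent parents. Consistency of the reports forces any model to store almost a full configuration of the enclosure in $\lambda$, including variables on which $\lambda$ has no causal influence.

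Finally, we turn to directed edges inside a district. For observational data we treat all districts of two variables, up to a constant factor. For single-world experimental data we treat all diagrams.

## 2 Setting up the problem

Consider the Bell structure $X\to A\leftarrow\lambda\to B\leftarrow Y$, which generates the conditional distributions
$$K(a,b\mid x,y)=\sum_\ell p(\ell)\,P(a\mid x,\ell)\,P(b\mid y,\ell).$$
These form a set of dimension about $k^4$, and $k^4$ states suffice. Each state contributes about $2k^2$ parameters, so one might expect that order $k^2$ states would do.

They do not. Let $q=k-2$ and $[q]=\{1,\dots,q\}$. Regard $q$ values of each input as ordinary and the other two as questions. Let $\lambda$ be a uniformly random tuple $(x^*,a^*,y^*,b^*)\in[q]^4$, and use the following responses.

| Input | $A$ | $B$ |
|---|---|---|
| ordinary | $a^*$ if $x=x^*$, else $0$ | $b^*$ if $y=y^*$, else $0$ |
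| first question | $y^*$ | $x^*$ |
| second question | $b^*$ | $a^*$ |

Take any other model with the same $K$, and fix a state $\ell$ of positive probability. Let $\alpha_1,\alpha_2$ be answers that $A$ can give to the two questions in this state. Suppose that $B$ can output $b\ne0$ on an ordinary input $y$ in the same state. That output then occurs together with either answer with positive probability, so the table forces $(y,b)=(\alpha_1,\alpha_2)$. Thus $\ell$ serves at most one such pair $(y,b)$, and likewise at most one pair $(x,a)$. All $q^4$ combinations occur, so at least $(k-2)^4$ states are needed.

We now fix the general notation. A *network* has outputs $V$, inputs $W$ and latent variables $L$. Each output $v$ has a set of *sources* $S(v)\subseteq W\cup L$, at least one of which is latent. The latent variables obey the conventions of the introduction. Inputs and outputs take values in $\{0,\dots,k-1\}$.

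A *model* gives each latent variable a finite set of states, all of positive probability, and gives each output a conditional distribution. Its *behaviour* is
$$K(x_V\mid x_W)=\sum_{\ell}\ \prod_{\sigma\in L}p_\sigma(\ell_\sigma)\prod_{v\in V}P_v\big(x_v\mid\text{values of }S(v)\big).$$
An outcome $(x_V,x_W)$ is *possible* if $K(x_V\mid x_W)>0$.

Let $c_\lambda(k)$ be the least $c$ such that every behaviour of the network has a model in which $\lambda$ has at most $c$ states. The other latent variables may be arbitrarily large. Allowing them to be infinite changes nothing, because the reduction of Ref. [6] can be applied to them one at a time. For a diagram, $c_\lambda(k)$ is defined in the same way from the joint distributions of the observed variables.

The example relied on each child of $\lambda$ having an input of its own. What happens when inputs are absent or shared, and how much of a large network must $\lambda$ record?

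## 3 Deriving the upper bounds

### 3.1 Reduction to a single district

A district $D$ has a behaviour $K(x_D\mid x_W)$, obtained by multiplying the mechanisms of its members and averaging over their latent parents. If no directed edge joins two members of $D$, this is the behaviour of a network. The next lemma is the factorization of Tian and Pearl [7], with attention to zero probabilities.

**Lemma 3.1.1.** *In any diagram, the value of $c_\lambda(k)$ for joint distributions equals its value for behaviours of the district of $\lambda$.*

*Proof.* The joint distribution is $KJ$, where $J$ is the corresponding expression for the variables outside $D$. Any other model of $K$ therefore gives the same joint distribution. This proves one inequality.

Conversely, given $K$, make the variables outside $D$ uniform and independent of their parents. Let $K',J'$ come from any model of the resulting joint distribution. It suffices to show that $K'=K$.

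Order the observed variables topologically, and let a subscript $i$ mean that only the mechanisms of the first $i$ variables are included. The marginal of these variables is $K_iJ_i=K_i'J_i'$, and $J_i$ is a positive constant. Suppose $K'_{i-1}=K_{i-1}$. If the $i$th variable is outside $D$, then $K_i'=K_i$ at once. Otherwise, both vanish wherever $K_{i-1}=0$. Elsewhere $J_i'=J_{i-1}'=J_{i-1}=J_i$, so again $K_i'=K_i$. ∎

### 3.2 Enclosures

Fix a network and a latent variable $\lambda$. For $R\subseteq V$, put
$$\Sigma(R)=\{\lambda\}\cup\bigcup_{v\in R}S(v),\qquad W(R)=\Sigma(R)\cap W,\qquad \|R\|=|R|+|W(R)|.$$
The *boundary* $\partial R$ consists of the outputs outside $R$ that have a latent source in $\Sigma(R)$.

The marginal behaviour of $R$ is an average over the states of $\lambda$, and it lies in an affine space of dimension less than $k^{\|R\|}$. By Carathéodory's theorem, it can be preserved by reweighting $\lambda$ onto at most $k^{\|R\|}$ states. Taking $R=V$ gives the known bound. A smaller $R$ can be used if its boundary is able to compensate for the reweighting.

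**Definition 3.2.1.** A set $R\subseteq V$ is an *enclosure* of $\lambda$ if

- **(E1)** $S(w)\supseteq\Sigma(R)$ for every $w\in\partial R$, and
- **(E2)** either $|\partial R|\le1$, or some latent variable other than $\lambda$ is a source of every member of $\partial R$.

The set $V$ is always an enclosure. Let $e(\lambda)$ be the minimum of $\|R\|$ over all enclosures.

**Lemma 3.2.2.** *For every enclosure $R$, we have $c_\lambda(k)\le k^{\|R\|}$.*

*Proof.* Start with any model. Represent the private randomness of each $v\in R$ by a random response table, and append the table to one of its latent sources. Then $x_R$ is a function of the values of $\Sigma(R)$. Let $\Lambda$ be the tuple of latent variables in $\Sigma(R)$, and record its posterior distribution given $(x_R,x_{W(R)})$.

Reweight $\lambda$ onto at most $k^{\|R\|}$ states, preserving the behaviour of $R$. Independently, prepare a table with one sample from the recorded posterior for each possible $(x_R,x_{W(R)})$. By (E2), we can give this table to the whole boundary without enlarging $\lambda$. By (E1), each boundary output can compute $x_R$ and look up the corresponding sample $\Lambda'$. It then runs its old mechanism with $\Lambda'$ in place of $\Lambda$.

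For every input, $(x_R,\Lambda')$ has the distribution that $(x_R,\Lambda)$ had originally. It is also independent of the original latent variables outside $\Lambda$. No output outside $R\cup\partial R$ reads $\Lambda$, so the behaviour is unchanged. ∎

## 4 Characterizing the required cardinalities

In this section we show that, to leading order, enclosures account for every possible saving.

### 4.1 Two kinds of latent variable

**Theorem 4.1.1.** *Fix a network with $d=|W|+|L|$ sources, and a latent variable $\lambda$. As $k\to\infty$,*
$$\big(k-O((\log k)^d)\big)^{e(\lambda)}\le c_\lambda(k)\le k^{e(\lambda)}.$$
*In particular, $c_\lambda(k)=(1-o(1))k^{e(\lambda)}$.*

The upper bound is Lemma 3.2.2. For the lower bound, it suffices to prove it with $\|R\|$ in place of $e(\lambda)$ for one enclosure $R$. Lemmas 4.2.1 and 4.3.2 do this in two complementary cases.

Let $C$ be the set of children of $\lambda$. A *split* is a partition $(C_0,C_1)$ of $C$, with $C_1\ne\emptyset$, such that $\lambda$ is the only latent source of each member of $C_0$ and
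$$S(c)\subseteq S(c')\qquad\text{for all }c\in C_0,\ c'\in C_1.$$
The partition $(\emptyset,C)$ is always a split. For any split, $\partial C_0=C_1$ and $C_0$ satisfies (E1). We call $\lambda$ *nested* if $C_0$ also satisfies (E2) for some split, and *crossed* otherwise.

Both cases use the following way of counting states.

**Lemma 4.1.2.** *Let $E_1,\dots,E_G$ be events in a finite probability space. Suppose that each $E_g$ contains $N$ disjoint events, each of probability greater than $\sum_{h>g}\mathbb P(E_h)$. Then the space has at least $GN$ points.*

*Proof.* From each of the $N$ events in $E_g$, choose a point outside $\bigcup_{h>g}E_h$. The chosen points are all distinct. ∎

The hypothesis holds if, for some $\gamma\in(0,1]$, the probabilities $\mathbb P(E_g)$ are positive and proportional to $(\gamma/2)^g$, and each of the smaller events has probability at least $\gamma\,\mathbb P(E_g)$.

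### 4.2 Nested latent variables

**Lemma 4.2.1.** *If $(C_0,C_1)$ is a split and $C_0$ is an enclosure, then $c_\lambda(k)\ge(k-1)^{\|C_0\|}$.*

*Proof.* Let $\lambda$ carry a label $f\in[k-1]^{C_0\cup W(C_0)}$, where the $g$th label has probability $p(f)$ proportional to $2^{-g}$. Each $c\in C_0$ outputs $f(c)$ if its inputs agree with $f$, and $0$ otherwise. One member of $C_1$ outputs the sum of these values modulo $k$, which it has the sources to compute. All other outputs are $0$.

In any model of this behaviour, the outputs are independent given the sources. The sum constraint therefore forces each output in $C_0$ to be a deterministic function of $\lambda$ and its inputs. Let $E_f$ be the set of states in which $C_0$ outputs $f|_{C_0}$ on the inputs $f|_{W(C_0)}$. Then $\mathbb P(E_f)=p(f)$, and Lemma 4.1.2 applies with $N=1$. ∎

### 4.3 Crossed latent variables

Two outputs *overlap* if they share a latent source and neither source set contains the other. An *overlap class* is a connected component of this relation.

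**Lemma 4.3.1.** *Let $\lambda$ be crossed. Choose a split with $|C_0|$ as large as possible, and choose $u\in C_1$ with $S(u)$ minimal under inclusion. Let $O$ be the overlap class of $u$. Then:*

1. *$\bigcap_{c\in C_1}S(c)=\{\lambda\}\cup Z$ for some $Z\subseteq W$;*
2. *some member of $C_1$ overlaps $u$;*
3. *$R=\{w\in V:S(w)\subseteq S(o)\text{ for some }o\in O\}$ is an enclosure.*

*Proof.* Since (E2) fails for $C_0$, the set $C_1$ has at least two members and no common latent source besides $\lambda$. This gives (1).

If $S(u)$ were contained in every $S(c)$ with $c\in C_1$, moving $u$ to $C_0$ would give a larger split. So some such $S(c)$ does not contain $S(u)$. By minimality it is not contained in $S(u)$ either, which gives (2).

For (3), let $w\in\partial R$. It shares a latent source with some $o\in O$. Since $w\notin R$, it does not overlap $o$, and $S(w)\not\subseteq S(o)$. Hence $S(w)\supseteq S(o)$. It then shares a latent source with every output that overlaps $o$. Repeating the argument through $O$ gives (E1).

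If $\Sigma(R)$ contains a second latent variable, (E2) follows from (E1). Otherwise $R\subseteq C$ and $\partial R=C\setminus R$. If this boundary were nonempty, $(R,C\setminus R)$ would be a split with $R\supseteq C_0\cup\{u\}$, contrary to our choice. So it is empty and (E2) holds. ∎

**Lemma 4.3.2.** *For this enclosure, $c_\lambda(k)\ge\big(k-O((\log k)^d)\big)^{\|R\|}$.*

The full proof is in Appendix A. The triangle shows how it works. Its outputs $A,B,F$ have sources $\{\lambda,\beta\}$, $\{\lambda,\alpha\}$ and $\{\alpha,\beta\}$ respectively.

Each latent variable carries a *label*, which proposes values for all three outputs. It also carries a *mode*, a switch variable in the sense of Ref. [8], which either is silent or asks for one binary digit of a label. An output whose sources are silent and have equal labels announces its own entry of that label. An output that is asked a question reports the modes it sees and the requested digit of each label it sees.

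In any model of this behaviour, the mode of each latent variable is a function of its state, because its two children agree on it. Consider states at which all three outputs announce entries, and fix a digit of the entry announced by $F$. We make four changes.

1. Replace $\lambda$ by a state that asks for this digit. Since $F$ is unaffected, $A$ must report the digit for $\beta$.
2. Replace $\alpha$ in the same way. Since $A$ is unaffected, $F$ must now report the digit for $\beta$.
3. Restore $\lambda$. Now $F$ is unaffected and $A$ again certifies that $\beta$ and $\lambda$ have equal labels. So $B$ must report the digit for $\lambda$.
4. Replace $\beta$. This does not affect $B$.

At the end, only $\lambda$ has its original state, yet the digit can still be read. So this state determines the entry announced by $F$, although $\lambda$ is not a parent of $F$. It determines the other two entries as well, and nearly $k^3$ states are needed.

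### 4.4 Catalogue of exponents

The proof also computes $e(\lambda)$ in polynomial time. Sort the children of $\lambda$ by their number of sources. Up to exchanging outputs with identical sources, the first part of every split is a prefix of this list. Checking the prefixes gives the enclosure of Lemma 4.2.1 or Lemma 4.3.1, and the two bounds show that it has minimum size.

For diagrams drawn with bidirected edges, the answer is a dichotomy.

**Corollary 4.4.1.** *Suppose that the district $D$ of $\lambda$ has no internal directed edges, and that each of its latent variables has two children. Let $u,v$ be the children of $\lambda$. If $S(u)\subseteq S(v)$, then $e(\lambda)=1+|S(u)\cap W|$. If $S(u)$ and $S(v)$ are incomparable, then $e(\lambda)=|D|+|W|$.*

*Proof.* In the first case, $(\{u\},\{v\})$ is a split and $\{u\}$ is an enclosure, so Lemmas 3.2.2 and 4.2.1 apply. In the second, suppose that $R\ne D$ is an enclosure. Its boundary is nonempty by connectivity, lies in $\{u,v\}$ by (E1), and has one member by (E2). The other child then lies in $R$, and (E1) contradicts incomparability. ∎

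Some examples follow. Where bidirected edges appear, $\lambda$ is one of them.

| Structure | Carathéodory exponent | $e(\lambda)$ |
|---|---|---|
| One common cause of $n$ variables | $n$ | $n-1$ |
| Front door: $A\to M\to B$, $A\leftrightarrow B$ | $3$ | $1$ |
| Bell | $4$ | $4$ |
| Verma: $X\to A\to Y\to B$, $A\leftrightarrow B$ | $4$ | $4$ |
| Bidirected cycle on $n\ge3$ variables | $n$ | $n$ |
| End edge of a bidirected path on $n$ variables | $n$ | $1$ |
| Any other edge of that path | $n$ | $n$ |
| Bell with a third output that sees $X,Y,\lambda$ and starts a bidirected path through $m$ further variables | $5+m$ | $4$ |

## 5 Directed edges within a district

In the instrumental model $Z\to X\to Y$ with $X\leftrightarrow Y$, a change in the treatment reaches the outcome directly, so the replacement argument breaks down. Nevertheless, the Carathéodory bound has the right order.

**Theorem 5.1.** *Suppose that the district of $\lambda$ is $\{u,v\}$ and contains the edge $u\to v$. If every parent of $u$ is a parent of $v$, then $c_\lambda(k)=1$. Otherwise $c_\lambda(k)=\Theta(k^{2+|W|})$.*

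In particular, the instrumental confounder needs $\Theta(k^3)$ states. The proof is in Appendix B. It uses some values of the instrument to impose a treatment, which measures the distribution of each potential outcome. Other values select that treatment whenever the potential outcome has a specified value. Equality of the two observed probabilities forces the selection to be deterministic in every model.

With richer data, no restriction on the diagram is needed. Consider the experiment that records the natural value of every variable, and then overwrites it with a chosen value before it reaches the children. Its results are the single-world distributions of Ref. [9]. Each variable is split into an output and an input, so every district becomes a network. The experimental behaviour is the product of the behaviours of the districts, and each factor is one of its marginals. Theorem 4.1.1 therefore gives the required cardinality for every latent variable of every diagram. The instrumental model, for example, becomes the Bell network and needs $(1-o(1))k^4$ states.

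## 6 Discussion

### 6.1 Future directions

For observational data, we have not determined the exponent in districts that have internal directed edges and more than two members. This includes deciding when $c_\lambda(k)=1$, that is, when deleting $\lambda$ gives an observationally equivalent diagram. Such equivalence questions are delicate even with four variables [10].

Our theorem treats one latent variable at a time. Under the hypotheses of Corollary 4.4.1, all the upper bounds can be met together: apply Lemma 3.2.2 to the nested variables, which enlarges no other latent variable, and then reweight the rest. With larger sets of children, shrinking one latent variable may enlarge another, and the full trade-off remains open. So do the exact values for small $k$.

Our lower bounds concern exact representation, and they use outcomes of very small probability. How many states are needed at a given accuracy is a separate question.

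### 6.2 Relevance to network nonlocality

Numerical searches for classical models of a quantum network must also fix the latent cardinalities [11]. In that setting no input is shared, so $Z=\emptyset$ in Lemma 4.3.1. The construction of Appendix A then does not depend on $\lambda$, and its analysis uses only the set of possible outcomes. Thus a single classical distribution on the triangle forces all three sources to have $(1-o(1))k^3$ states. Even an exhaustive search below this size cannot in general certify that a distribution is nonclassical.

### 6.3 Related work

The closest work is that of Rosset, Gisin and Wolfe [6], together with the versions of their bound used in causal inference [1, 2, 3]. Ref. [6] sharpens the basic bound by discounting the marginal of the outputs that $\lambda$ does not reach. This changes only lower-order terms, giving $k^3-k$ for the triangle. The resampling in Lemma 3.2.2 is related to Evans's rule for simplifying a latent variable whose children have nested parents [5].

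The general lower bounds known to us come from nonnegative rank, or from comparing the number of parameters with the dimension of the model, which Evans determined [12]. Parameter counting gives order $k$ for the triangle and instrumental structures, and order $k^2$ for the Bell structure. It gives more when mechanisms are deterministic, but then it counts private noise along with the common causes. Our lower bounds leave private noise free. The first row of our table is the familiar maximal nonnegative rank of a tensor. Donohue and Wolfe [13] studied bounded shared randomness in Bell scenarios, and da Silva and Parisio [11] studied small networks numerically. A comparable phenomenon is known for the cp-rank of matrices, where the Carathéodory bound is asymptotically attained [14].

Several ingredients have earlier sources. The example in Sec. 2 is a fooling-set argument [15]. Letting a latent variable guess the inputs is standard in models of inefficient detectors [16]. Announcing a value only when labels agree resembles the colour-matching distributions of Renou and Beigi [17]. Using agreement between outputs to locate information in a particular source goes back to Fritz [18], and overlap classes appear in work on interval graphs [19]. The equalities in Appendix B are tight cases of the comparison behind Pearl's instrumental inequality [20].

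# Appendices

## A The lower bound for crossed latent variables

We prove Lemma 4.3.2, using $C_1,u,Z,O,R$ from Lemma 4.3.1.

### A.1 The behaviour

Let $n=|V|+|W|$. A *question* is a pair $(j,i)$ with $j\in V\cup W$ and $0\le i<\lceil\log_2k\rceil$. There are $T=n\lceil\log_2k\rceil$ questions. A *mode* is either a question or the symbol "silent". Put
$$M=(T+1)^d\,2^{d^2+1},\qquad q=k-M,$$
and take $k$ large enough that $q\ge1$. A *label* is a map $f:V\cup W\to[q]$. Its *answer* to $(j,i)$ is the $i$th binary digit of $f(j)$.

Input values in $[q]$ are silent. The other $M$ input values are assigned questions as their modes, in such a way that every question occurs.

We define a reference model. Each latent variable $\sigma$ carries a uniform mode and an independent label $f_\sigma$. The entries of the labels are independent and uniform, except that $f_\lambda|_Z$ has distribution $\pi$. Here $\pi$ gives the $g$th element of $[q]^Z$ probability proportional to $(\gamma/2)^g$, where
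$$\gamma=\big((T+1)q^n\big)^{-|L|}.$$

An output $v$ is *satisfied* if all its sources are silent, all its latent sources carry the same label $f$, and its inputs agree with $f$. In that case it outputs $f(v)\in[q]$. Otherwise it uses the remaining $M$ values to encode a message listing:

- the modes of its sources;
- the answer of each of its latent sources' labels to each question among those modes;
- if $v\in C_1$, the *activity bit*, which is $1$ exactly when $x_Z=f_\lambda|_Z$.

Let $K$ be the resulting behaviour. Every possible outcome has an *explanation*, meaning a choice of labels and modes that produces it in the reference model. By considering the case where all latent variables are silent with label $f$, we see that
$$K(f|_V\mid f|_W)\ge\gamma\,\pi(f|_Z).\tag{A.1}$$

### A.2 Locating the modes

From now on, fix an arbitrary model of $K$. Its states need not be labels or modes.

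**Lemma A.2.1.** *Let $Q$ be a set of at least two outputs. Suppose that functions $\phi_v(x_v)$, for $v\in Q$, agree in every possible outcome. Then their common value is a function of the sources in $\bigcap_{v\in Q}S(v)$.*

*Proof.* Given all the sources, the values $\phi_v(x_v)$ are independent and equal, hence constant. Changing a source outside the intersection leaves some member of $Q$ unaffected, so it preserves the constant. Such sources can be changed one at a time. ∎

Every child of $\sigma$ reveals the mode that $\sigma$ has in an explanation, since a value in $[q]$ implies silence. No other latent variable is a source of all these children. By the lemma, the revealed mode is a function
$$m_\sigma(\ell_\sigma,x_{I(\sigma)}),$$
where $I(\sigma)$ is the set of inputs common to the children of $\sigma$. For each value of these inputs, $m_\sigma$ attains every mode, because every mode has positive probability under $K$.

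Likewise, every member of $C_1$ reveals the activity bit, since a value in $[q]$ implies that it is $1$. By Lemma 4.3.1(1), this bit is a function of $\ell_\lambda$ and $x_Z$. For $z\in[q]^Z$, let $E_z$ be the set of states of $\lambda$ at which it is $1$ when $x_Z=z$. Then
$$\mathbb P(E_z)=\pi(z).\tag{A.2}$$

### A.3 Reading a label from one state

A *witness* for a label $f$ is an assignment $\omega$ to all sources, with inputs $f|_W$, under which the outputs $f|_V$ have positive probability.

**Lemma A.3.1.** *If witnesses for $f$ and $f'$ agree on $\{\lambda\}\cup Z$, then $f$ and $f'$ agree on $R\cup W(R)$.*

*Proof.* Fix a question $\theta=(j,i)$ with $j\in R\cup W(R)$, and a witness $\omega$ for $f$. We show that the answer of $f$ to $\theta$ is determined by the values of $\omega$ on $\{\lambda\}\cup Z$.

For a set $U$ of sources, form a new assignment as follows. Sources in $U$ keep their values. Each input outside $U$ receives a fixed value with mode $\theta$. Each latent variable $\sigma\notin U$ then receives its first state, in a fixed ordering, for which $m_\sigma=\theta$ at the new inputs.

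Call an output $v$ *intact* if $S(v)\subseteq U$. Give each intact output the value $f(v)$. Give every other output the smallest value that has positive probability under the new assignment. The outputs are conditionally independent, so this is a possible outcome. Call it $x^U$, and fix an explanation of it. Three facts hold.

- **(H1)** For fixed $\omega$, $f$ and $\theta$, the value $x^U_v$ depends only on $U\cap S(v)$. This uses the inclusion $I(\sigma)\subseteq S(v)$ for each latent $\sigma\in S(v)$.
- **(H2)** An output that is not intact has a source with mode $\theta$ in the explanation. Its message therefore states the answer to $\theta$ for each of its latent sources. Two such outputs state the same answer for any latent source they share.
- **(H3)** An intact output is satisfied in the explanation. Its latent sources have a common label, and this label agrees with $f$ at that output and at its inputs.

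For $o\in O$, let $b(o)$ be the answer to $\theta$ of the common label of the latent sources of $o$, in the explanation of $x^{S(o)}$.

Suppose that $o,o'\in O$ overlap and share the latent source $\sigma$. In $x^{S(o)}$, the output $o'$ is not intact, and it states $b(o)$ for $\sigma$. By (H1), it states the same in $x^{S(o)\cap S(o')}$. By symmetry, $o$ states $b(o')$ for $\sigma$ in that outcome. Hence $b(o)=b(o')$ by (H2), and $b$ is constant on $O$.

Choose $w\in R$ such that $j$ is $w$ or one of its inputs, and choose $o\in O$ with $S(w)\subseteq S(o)$. Both are intact in $x^{S(o)}$, and they share a latent source. By (H3), $b(o)$ is the answer of $f$ to $\theta$. The same is therefore true of $b(u)$.

Now list the members of $C_1$ whose source sets differ from $S(u)$ as $c_1,\dots,c_m$. By Lemma 4.3.1(2), $m\ge1$. Set
$$U_0=S(u),\qquad U_h=U_{h-1}\cap S(c_h),$$
so that $U_m=\{\lambda\}\cup Z$. By minimality of $S(u)$, none of $c_1,\dots,c_m$ is intact for any $U_h$.

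In $x^{U_0}$, they all state $b(u)$ for $\lambda$. By (H1), $c_h$ has the same value in $x^{U_{h-1}}$ and $x^{U_h}$. By (H2) and induction, they all state $b(u)$ in every $x^{U_h}$.

Finally, the value of $c_1$ in $x^{U_m}$ was defined using only $\theta$ and the values of $\omega$ on $\{\lambda\}\cup Z$. These data therefore determine the answer of $f$. ∎

### A.4 Counting the states

Let $A_f$ be the set of states of $\lambda$ that occur in witnesses for $f$, and write $z=f|_Z$. Then $A_f\subseteq E_z$. By (A.1) and (A.2), $\mathbb P(A_f)\ge\gamma\,\mathbb P(E_z)$.

Choose one label for each restriction to $R\cup W(R)$, a set which contains $Z$. For each $z$ this gives $q^{\|R\|-|Z|}$ labels, and their sets $A_f$ are disjoint by Lemma A.3.1. By Lemma 4.1.2, $\lambda$ has at least $q^{\|R\|}$ states. Since $q=k-O((\log k)^d)$, this proves Lemma 4.3.2 and completes the proof of Theorem 4.1.1. ∎

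## B Districts of two variables

We prove Theorem 5.1, working with the behaviour of the district as Lemma 3.1.1 allows.

Suppose that every parent of $u$ is a parent of $v$. Then $u$ can draw its value privately. The variable $v$ can privately draw $\lambda$ from its posterior given the value and inputs of $u$. So one state suffices.

Otherwise, the upper bound is Carathéodory's, and we prove the lower bound. Let $z$ collect the $r\ge1$ inputs seen only by $u$, let $w$ collect the $s\ge0$ inputs seen only by $v$, and let $t$ collect the $m\ge0$ common inputs. Writing $x,y$ for the values of $u,v$, a model has behaviour
$$K(x,y\mid z,w,t)=\sum_\ell p(\ell)\,A(x\mid z,t,\ell)\,B(y\mid x,w,t,\ell).$$

**The reference model.** Put $q=\lfloor k/(2r+s+6)\rfloor$, assume $q\ge2$, and let $\gamma=q^{-(r+s+2)}$. The latent variable carries a uniform tuple
$$(c,a^*,b^*,y^*)\in[q]^r\times[q]\times[q]^s\times[q].$$
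Independently, it carries a guess $t^*$ for $t$. Its distribution $\pi$ gives the $g$th of the $k^m$ values probability proportional to $(\gamma/2)^g$. Define $c_0=1$ if $t=t^*$ and $c_0=2$ otherwise. Both $u$ and $v$ can compute $c_0,\dots,c_r$.

The variable $u$ uses the values in $[q]$, the value $0$, and $r+1$ further values $\rho_0,\dots,\rho_r$. The variable $v$ outputs $y^*$ if $(x,w)=(a^*,b^*)$, outputs $c_i$ if $x=\rho_i$, and outputs $0$ otherwise.

The input $z$ selects one of the following instructions for $u$.

| Instruction | Value of $u$ |
|---|---|
| force$(x)$, for $x\in[q]\cup\{\rho_0,\dots,\rho_r\}$ | $x$ |
| find | $a^*$ |
| test$(j,\beta)$, for $j\in[s+1]$, $\beta\in[q]$ | $a^*$ if entry $j$ of $(b^*,y^*)$ is $\beta$, else $0$ |
| read$(i,\beta)$, for $0\le i\le r$, $\beta\in[q]$ | $\rho_i$ if $c_i=\beta$, else $0$ |
| match$(c')$, for $c'\in[q]^r$, with $c'_0=1$ | $a^*$ if $c_i=c_i'$ for all $0\le i\le r$, else $\rho_i$ for the first mismatch $i$ |

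There are $q^r+(r+s+3)q+r+2\le k^r$ instructions. Unused values of $z$ repeat one of them.

**A consequence of equality.** Fix any model of this behaviour and a value $t$, which we drop from the notation. Under force$(x)$, every state produces $x$. Hence
$$K(x,y\mid\mathrm{force}(x),w)=\sum_\ell p(\ell)B(y\mid x,w,\ell).$$
So whenever $K(x,y\mid z,w)=K(x,y\mid\mathrm{force}(x),w)$, we have
$$B(y\mid x,w,\ell)>0\ \Longrightarrow\ A(x\mid z,\ell)=1.\tag{B.1}$$

**Each state has at most one nonzero response.** For $a,y\in[q]$ and $b\in[q]^s$, let
$$H(a,b,y)=\{\ell:B(y\mid a,b,\ell)>0\}.$$
Suppose that $\ell\in H(a,b,y)\cap H(a',b',y')$. Applying (B.1) to the instruction find gives $a=a'$.

Let $\beta$ be entry $j$ of $(b,y)$. Then (B.1) gives $A(a\mid\mathrm{test}(j,\beta),\ell)=1$, and so $K(a,y'\mid\mathrm{test}(j,\beta),b')>0$. In the reference model, this requires entry $j$ of $(b',y')$ to be $\beta$. Thus $(b',y')=(b,y)$, and the sets $H(a,b,y)$ are disjoint.

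**Each state has definite values of $c_0,\dots,c_r$.** Fix a value $w_0$ of $w$. The instruction force$(\rho_i)$ shows that $B(\cdot\mid\rho_i,w_0,\ell)$ is supported on $[q]$. If it gives positive probability to $\beta$, then $A(\rho_i\mid\mathrm{read}(i,\beta),\ell)=1$ by (B.1). Under that instruction, $\rho_i$ is only ever followed by $\beta$. So $B(\cdot\mid\rho_i,w_0,\ell)$ is concentrated on one value, which we call $c_i(\ell)$.

The event $E_t=\{\ell:c_0(\ell)=1\}$ has probability $\pi(t)$, as force$(\rho_0)$ shows. It is partitioned by the sets
$$G(c')=\{\ell\in E_t:c_i(\ell)=c_i'\text{ for }1\le i\le r\}.$$

**Counting the states.** Under match$(c')$, the value $x$ always lies in $[q]\cup\{\rho_0,\dots,\rho_r\}$, and the outcomes $(\rho_i,c_i')$ are impossible. So every state in $G(c')$ produces $x\in[q]$ with certainty. The total probability of $x\in[q]$ is $\pi(t)q^{-r}$, and hence $\mathbb P(G(c'))\le\pi(t)q^{-r}$.

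Summing over $c'$ shows that all these inequalities are equalities. Therefore no state outside $G(c')$ produces $x\in[q]$ under match$(c')$. It follows that
$$\mathbb P\big(G(c')\cap H(a,b,y)\big)\ge K(a,y\mid\mathrm{match}(c'),b)=\gamma\,\pi(t).$$
We have found $q^{r+s+2}$ disjoint events inside each $E_t$, each of probability at least $\gamma\,\mathbb P(E_t)$. By Lemma 4.1.2, $\lambda$ has at least $k^mq^{r+s+2}=\Omega(k^{2+|W|})$ states. ∎
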